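\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EP}{\mathrm{EP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exploration Potential:\\ An Exact Criterion and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
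\maketitle

\begin{abstract}
Exploration potential gives a necessary and sufficient criterion for asymptotic
optimality, provided that every environment has a strongly unique optimal policy
\citep{Leike16}. We show that a one-sided version needs no such assumption, and we
make the criterion quantitative. An agent that uses the current potential as its
budget for exploration is asymptotically optimal in every countable class. With
$A$ actions, discount factor $\gamma \neq 1/A$, and a prior of entropy $H$, its
Bayes-expected suboptimality averaged over $T$ steps is $O((H/T)^\beta)$, where
\[
  \beta = \min\left\{ \frac12,\ \frac{\log(1/\gamma)}{\log(A/\gamma)} \right\}.
\]
A lower bound based on combination locks matches this rate up to a constant factor.
\end{abstract}

\section{Introduction}

Exploration is hard in general reinforcement learning, where states need not
recur and the agent is never reset. Nevertheless, several agents learn to act
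optimally in the limit in countable classes of environments, among them BayesExp
\citep{LH14}, Thompson sampling \citep{LLOH16}, and Inq \citep{CCH19}. For a class
of $N$ environments there are also finite-time guarantees: the number of
$\eps$-suboptimal steps can be kept to order $N/\eps^2$, up to logarithmic and
horizon factors \citep{LHS13,LH14}. These guarantees become vacuous once $N$
exceeds the number of time steps.

\citet{Leike16} proposed \emph{exploration potential} ($\EP$) as a measure of how
much exploration remains to be done, and showed that $\EP \to 0$ is necessary and
sufficient for asymptotic optimality. This result has three limitations.
Necessity assumes that each environment has a \emph{strongly unique} optimal
policy, one that every asymptotically optimal policy must approach. Sufficiency
is a bound on the greedy policy, and the step from there to an agent that phases
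out its exploration is only sketched. Finally, there are no rates. The paper
leaves open how fast $\EP$ should decrease and whether it is best to minimize it.

In this paper we remove all three limitations.
\begin{enumerate}[(i)]
\item A one-sided potential $\EP^+ \le \EP$ is necessary and sufficient without
any assumption on optimal policies, both in mean and almost surely
(Section~\ref{sec:criterion}).
\item An agent whose exploration budget is the current value of $\EP$ or $\EP^+$
drives that potential to $0$ and is asymptotically optimal. Its average
suboptimality is $O((H/T)^\beta)$, with no tuning to $H$ or $T$
(Theorem~\ref{thm:self}). A scheduled budget gives a bound in each environment
that depends only on the logarithm of its prior weight (Theorem~\ref{thm:each}).
\item This rate is optimal. For large classes of $N$ environments, the minimax
average suboptimality is $\Theta((\log N/T)^\beta)$ (Theorem~\ref{thm:minimax}).
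If $A\gamma > 1$, the potential can be made to decrease faster than this, but
only at the expense of the agent's value. We determine the tradeoff up to
logarithmic factors (Theorem~\ref{thm:tradeoff}).
\end{enumerate}
The first item is elementary; the other two are our main results. At the
critical discount factor $\gamma = 1/A$, our upper bounds lose logarithmic factors.

We build on several earlier ideas. The passage between single environments and
their Bayesian mixture follows \citet{Hutter02}; see also
\citet[Lem.~4.7]{KL26}. \citet{Leike16} mentions a two-sided relative of $\EP^+$,
following \citet{DFA99}, and notes that its necessity needs a further condition.
Our algorithm combines overlapping expeditions, as in Inq, with inverse gap
weighting \citep{AL99,FR20}. Its analysis offsets suboptimality against squared
prediction error, as in \citet{FKQR21}, and reweights random trajectories, as in
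\citet{KMN99}. Our performance measure has been studied in finite MDPs
\citep{LS20,HZG21}. The closest rate that we know is due to \citet{BM10}, who
found the exponent $\min\{1/2, \log(1/\gamma)/\log A\}$ for open-loop planning
with a simulator. In their setting exploration is free. In ours it must be paid
for, and this changes the exponent.

For example, suppose that a reward is hidden behind a lock whose password is a
sequence of $d$ actions, and that each wrong guess has a constant cost. Ignoring
the lock loses about $\gamma^d$ per step, while searching for the password costs
about $A^d$. These balance when $T\gamma^d = A^d$, which for $A\gamma > 1$ is
where $\gamma^d = T^{-\beta}$. We show that, in the worst case, general
environments are no harder than such locks.

\section{Preliminaries and Notation}

At time $t$ the agent has seen a history $h_t$ of length $t-1$. It takes an action
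$a_t \in \{0,\dots,A-1\}$, where $A \ge 2$, and receives a percept $e_t$ from a
countable set. The percept includes a reward $r_t \in [0,1]$. A policy $\pi$ and
an environment $\nu$ are conditional distributions $\pi(a \mid h)$ and
$\nu(e \mid ha)$. Together they define a measure $\nu^\pi$ with expectation
$\E^\pi_\nu$. An agent with private randomness is identified with the policy that
gives the conditional law of $a_t$ given $h_t$. For $\gamma \in (0,1)$ let
\[
V^\pi_\nu(h_t) := (1-\gamma)\,
  \E^\pi_\nu\Big[\sum_{d \ge 0} \gamma^d r_{t+d} \,\Big|\, h_t\Big],
\qquad V^*_\nu := \sup_\pi V^\pi_\nu,
\qquad \Delta^\pi_\nu := V^*_\nu - V^\pi_\nu .
\]
We fix a policy $\pi^*_\nu$ that is $\nu$-optimal after every history.

The true environment $\mu$ lies in a countable class $\M$ with prior $w > 0$ and
posterior $w(\nu \mid h)$. We write $K(\nu) := \log(1/w(\nu))$ and
$H := \sum_\nu w(\nu) K(\nu)$. The mixture
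$\xi(e \mid ha) := \sum_\nu w(\nu \mid h)\,\nu(e \mid ha)$ satisfies
$\xi^\pi = \sum_\nu w(\nu)\nu^\pi$ and
$V^\pi_\xi(h) = \sum_\nu w(\nu \mid h) V^\pi_\nu(h)$. Moreover,
\begin{equation}\label{eq:post}
\inf_t w(\nu \mid h_t) > 0 \qquad \nu^\pi\text{-almost surely},
\end{equation}
because $1/w(\nu \mid h_t)$ is a nonnegative $\nu^\pi$-supermartingale.

A policy $\pi$ is \emph{asymptotically optimal} in mean (almost surely) iff
$\Delta^\pi_\mu(h_t) \to 0$ in mean (almost surely) under $\mu^\pi$ for every
$\mu \in \M$. Its \emph{loss} and \emph{Bayes loss} are
\[
L_T(\mu) := \frac1T \sum_{t=1}^T \E^\pi_\mu \Delta^\pi_\mu(h_t),
\qquad L_T := \sum_{\mu \in \M} w(\mu) L_T(\mu).
\]
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on
$A$ and $\gamma$. We set
\[
\kappa := \frac{\log(1/\gamma)}{\log A},
\qquad \beta := \min\Big\{\frac12, \frac{\kappa}{1+\kappa}\Big\},
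\]
so $A = \gamma^{-1/\kappa}$, and $\kappa < 1$ iff $A\gamma > 1$.

The \emph{gap} of an action is
\[
G(h,a) := V^*_\xi(h) - \sum_e \xi(e \mid ha)\big((1-\gamma) r + \gamma V^*_\xi(hae)\big)
\in [0,1],
\]
where $r$ is the reward in $e$. Some action always has gap $0$. Let
$\delta_\nu(h,a)$ be the total variation distance between $\nu(\cdot \mid ha)$ and
$\xi(\cdot \mid ha)$. Pinsker's inequality, the chain rule for relative entropy,
and $\xi^\pi \ge w(\nu)\nu^\pi$ give the standard bound
\begin{equation}\label{eq:info}
\sum_{t \ge 1} \E^\pi_\nu\, \delta_\nu(h_t,a_t)^2 \le K(\nu).
\end{equation}
For a policy $\sigma$, let $\cG^\sigma_\nu(h_t)$ and $\cD^\sigma_\nu(h_t)$ be the
$\nu^\sigma$-expectations, given $h_t$, of $\sum_d \gamma^d G(h_{t+d},a_{t+d})$ and
$\sum_d \gamma^d \delta_\nu(h_{t+d},a_{t+d})$. By Jensen's inequality and
\eqref{eq:info},
\begin{equation}\label{eq:D}
\sum_{t \ge 1} \E^\pi_\nu \cD^\pi_\nu(h_t)^2 \le \frac{K(\nu)}{(1-\gamma)^2},
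\qquad\text{so}\qquad
\sum_{t \le T} \E^\pi_\nu \cD^\pi_\nu(h_t) \le \frac{\sqrt{T K(\nu)}}{1-\gamma}.
\end{equation}
We use the following form of the simulation lemma \citep{KS02}.

\begin{lemma}[Simulation]\label{lem:sim}
For every policy $\sigma$, at every history with $w(\nu \mid h) > 0$,
\[
|V^*_\xi - V^\sigma_\nu - \cG^\sigma_\nu| \le \cD^\sigma_\nu,
\qquad |V^\sigma_\nu - V^\sigma_\xi| \le \cD^\sigma_\nu,
\qquad V^*_\xi - V^\sigma_\xi = \cG^\sigma_\xi .
\]
\end{lemma}
\begin{proof}
For any function $f$ from histories to $[0,1]$, telescoping gives
\[
V^\sigma_\nu(h_t) - f(h_t) = \sum_{d \ge 0} \gamma^d\,
\E^\sigma_\nu\big[(1-\gamma) r_{t+d} + \gamma f(h_{t+d+1}) - f(h_{t+d}) \,\big|\, h_t\big].
\]
Drawing $e_{t+d}$ from $\xi$ instead of $\nu$ changes the $d$-th expectation by at
most the expectation of $\delta_\nu(h_{t+d},a_{t+d})$. After this change it equals
the expectation of $-G(h_{t+d},a_{t+d})$ if $f = V^*_\xi$, and $0$ if
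$f = V^\sigma_\xi$. The last claim is the first one with $\xi$ in place of $\nu$.
\end{proof}

\section{One-Sided Exploration Potential}\label{sec:criterion}

Like \citet{Leike16}, we allow any value estimate $\hat V^\pi \in [0,1]$ with
\emph{on-policy value convergence} (OPVC), meaning that
$V^\pi_\mu(h_t) - \hat V^\pi(h_t) \to 0$ $\mu^\pi$-almost surely for every
$\mu \in \M$. The Bayesian estimate $\hat V = V_\xi$ has this property by
Lemma~\ref{lem:sim} and \eqref{eq:D}. Let $\hat V^* := \sup_\pi \hat V^\pi$. We
call $\pi$ \emph{asymptotically greedy} iff
$\hat V^*(h_t) - \hat V^\pi(h_t) \to 0$. Limits are taken under $\mu^\pi$ for every
$\mu \in \M$. Each statement in this section holds with all limits in mean, and
also with all limits almost sure.

\subsection{Definition}

\begin{definition}[Exploration Potentials]
The exploration potential of \citet{Leike16} and the \emph{one-sided exploration
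potential} are
\begin{align*}
\EP(h) &:= \sum_{\nu \in \M} w(\nu \mid h)\,\big|V^*_\nu(h) - \hat V^{\pi^*_\nu}(h)\big|, \\
\EP^+(h) &:= \sum_{\nu \in \M} w(\nu \mid h)\,\big(V^*_\nu(h) - \hat V^*(h)\big)^+ .
\end{align*}
\end{definition}

Thus $\EP^+$ is the expected improvement over the best value that the agent
believes it can attain. Since $\hat V^* \ge \hat V^{\pi^*_\nu}$, we have
$0 \le \EP^+ \le \EP \le 1$. Like $\EP$, it depends only on the history, the prior,
and the estimate. Unlike $\EP$, it does not involve a choice of optimal policies.

\begin{lemma}[Posterior Averages]\label{lem:avg}
Let each $f_\nu$ map histories to $[0,1]$, and let
$F(h) := \sum_\nu w(\nu \mid h) f_\nu(h)$. Then $f_\nu(h_t) \to 0$ under $\nu^\pi$
for all $\nu \in \M$ iff $F(h_t) \to 0$ under $\mu^\pi$ for all $\mu \in \M$.
\end{lemma}
\begin{proof}
The implication from right to left follows from $f_\nu \le F/w(\nu \mid h_t)$ and
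\eqref{eq:post}. For the converse, draw $\mu$ from $w$ and the history from
$\mu^\pi$, so that $F(h_t) = \E[f_\mu(h_t) \mid h_t]$. Convergence in mean under
$\xi^\pi$ follows by dominated convergence. For almost sure convergence we argue as
\citet{BD62}. Let $Y_n := \sup_{t \ge n} f_\mu(h_t)$. L\'evy's theorem gives
$\limsup_t F(h_t) \le \E[Y_n \mid h_\infty]$ for each $n$, and $\E Y_n \to 0$. In
both cases convergence under $\xi^\pi$ implies convergence under each $\mu^\pi$.
\end{proof}

\subsection{Sufficiency}

\begin{proposition}[Sufficiency]\label{prop:suff}
For every policy $\pi$ and every $\mu \in \M$,
\[
\Delta^\pi_\mu \le \frac{\EP^+}{w(\mu \mid h)}
 + (\hat V^* - \hat V^\pi) + (\hat V^\pi - V^\pi_\mu).
\]
Hence if $\EP^+ \to 0$ and $\pi$ is asymptotically greedy, then $\pi$ is
asymptotically optimal.
\end{proposition}
\begin{proof}
Keeping only the term of $\mu$ in $\EP^+$ gives
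$V^*_\mu - \hat V^* \le \EP^+/w(\mu \mid h)$. The limit follows from
\eqref{eq:post} and OPVC.
\end{proof}

For the greedy policy this is the bound of \citet{Leike16}, with $\EP$ replaced by
the smaller $\EP^+$.

\subsection{Necessity}

\begin{proposition}[Necessity]\label{prop:nec}
If $\pi$ is asymptotically optimal, then $\EP^+ \to 0$.
\end{proposition}
\begin{proof}
Since $\hat V^* \ge \hat V^\pi$,
\begin{equation}\label{eq:nec}
(V^*_\nu - \hat V^*)^+ \le \Delta^\pi_\nu + |V^\pi_\nu - \hat V^\pi| .
\end{equation}
The right side tends to $0$ under $\nu^\pi$. Apply Lemma~\ref{lem:avg}.
\end{proof}

From now on $\hat V = V_\xi$. The change of definition cannot be avoided, even
when optimal policies are unique.

\begin{example}[$\EP$ Is Not Necessary]
Take two actions and two equally likely environments with Bernoulli rewards.
Action $0$ has mean $1/2$ in both. At time $t$, action $1$ has mean $1/2 + 2^{-t}$
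in the first and mean $0$ in the second. Always playing $0$ is asymptotically
optimal and leaves the posterior unchanged, so $\EP \to 1/8$.
\end{example}

For the Bayesian estimate the criterion is an equivalence, and it preserves rates.
Define the average potential and the average cost of exploration by
\[
P_T := \frac1T \sum_{t \le T} \E^\pi_\xi \EP^+(h_t),
\qquad
R_T := \frac1T \sum_{t \le T} \E^\pi_\xi\big[V^*_\xi(h_t) - V^\pi_\xi(h_t)\big].
\]

\begin{theorem}[Exact Criterion]\label{thm:criterion}
In every countable class, a policy is asymptotically optimal if and only if it is
asymptotically greedy and $\EP^+ \to 0$. Moreover, every policy satisfies
\[
L_T \le P_T + R_T \le 2 L_T + \frac{\sqrt{H/T}}{1-\gamma}.
\]
\end{theorem}
\begin{proof}
We have
\begin{equation}\label{eq:split}
\sum_\nu w(\nu \mid h) \Delta^\pi_\nu
= \Big(\sum_\nu w(\nu \mid h) V^*_\nu - V^*_\xi\Big) + \big(V^*_\xi - V^\pi_\xi\big),
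\end{equation}
and the first bracket lies in $[0, \EP^+]$. By Lemma~\ref{lem:avg}, an
asymptotically optimal policy is therefore asymptotically greedy.
Propositions~\ref{prop:suff} and~\ref{prop:nec} complete the equivalence.
Averaging \eqref{eq:split} gives $R_T \le L_T \le P_T + R_T$. Finally,
\eqref{eq:nec}, Lemma~\ref{lem:sim}, \eqref{eq:D}, and Jensen's inequality give
$P_T \le L_T + \sqrt{H/T}/(1-\gamma)$.
\end{proof}

\section{Exploration Potential as a Budget}\label{sec:budget}

Theorem~\ref{thm:criterion} does not say how to make $P_T$ and $R_T$ small at the
same time. Both are measured in units of reward, which suggests spending as much
on exploration as the potential says is at stake.

\subsection{The Algorithm}

Algorithm~\ref{alg} takes a \emph{budget} $c_t \in [0,1]$, which may be any function
of $h_t$. At each step it proposes a uniformly random action and issues a ticket.
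The ticket remains valid while the accumulated gaps of the proposals stay below a
random, heavy-tailed limit. The parameters are as follows.
\begin{itemize}
\item If $A\gamma > 1$, fix $p \in (0,1)$ with $A\gamma^{3-2p} > 1$, and let
$b(c,d) := \min\{c, (d+1)^{-2}\}$.
\item If $A\gamma \le 1$, let $p := 1$ and $b(c,d) := c\,(d+1)^{-2}$.
\end{itemize}
In both cases $b$ is nondecreasing in $c$ and nonincreasing in $d$, and
\[
c\,(d+1)^{-2} \le b(c,d) \le \min\{c,(d+1)^{-2}\}.
\]

\begin{algorithm}[h]
\begin{algorithmic}[1]
\For{$t = 1, 2, \dots$}
  \State draw $U_t \in (0,1)$ and a proposal $\tilde a_t$ uniformly and independently
  \State $S_{s,t} := \frac{1-\gamma}{2} \sum_{k=s}^t G(h_k, \tilde a_k)$ for each $s \le t$
  \State call ticket $s$ \emph{valid} iff $S_{s,t} \le 1$ and $U_s S_{s,t}^p \le b(c_s, t-s)$
  \State play $\tilde a_t$ if some ticket is valid, and otherwise an action with gap $0$
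\EndFor
\end{algorithmic}
\caption{Budgeted Exploration}\label{alg}
\end{algorithm}

In this section $\pi$ denotes this algorithm and $u$ the uniformly random policy.
For a fixed time $t$ we abbreviate $G_d := G(h_{t+d},a_{t+d})$,
$\delta_d := \delta_\nu(h_{t+d},a_{t+d})$, and
\[
S_d := \frac{1-\gamma}{2}(G_0 + \dots + G_d),
\qquad
q_d := \one\{S_d \le 1\} \min\{1,\, b(c_t,d)/S_d^p\},
\]
with $S_{-1} := 0$, and $q_d := 1$ if $S_d = 0$.

\begin{lemma}[Tickets]\label{lem:ticket}
For every nonnegative function $f$ of $(h_{t+d},a_{t+d})$,
\[
\E^\pi_\nu\big[f\,\one\{\text{ticket $t$ is valid at time } t+d\} \,\big|\, h_t\big]
= \E^u_\nu[f q_d \mid h_t].
\]
\end{lemma}
\begin{proof}
If ticket $t$ is valid at time $t+d$, then by monotonicity it was valid at times
$t,\dots,t+d$, so all of these proposals were played. Fix a continuation
$a_t e_t \dots a_{t+d}$ of $h_t$; it determines $S_d$. This continuation occurs
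with a valid ticket exactly when $U_t$ passes the test for this $S_d$, the
proposals equal these actions, and the environment returns these percepts. The
probability is $q_d A^{-(d+1)}$ times the $\nu$-probability of the percepts.
\end{proof}

\subsection{Cost and Coverage}

The first consequence is that the algorithm keeps to its budget.

\begin{lemma}[Cost]\label{lem:cost}
For every $\nu \in \M \cup \{\xi\}$,
\begin{align}
\E^\pi_\nu G(h_t,a_t) &\lesssim \sum_{d=0}^{t-1} \E^\pi_\nu \min\{c_{t-d}, (d+1)^{-2}\},
\label{eq:cost1}\\
\sum_{t \le T} \E^\pi_\nu \cG^\pi_\nu(h_t)
&\lesssim \sum_{d \ge 0} \gamma^d \sum_{t \le T+d} \E^\pi_\nu c_t .
\label{eq:cost2}
\end{align}
\end{lemma}
\begin{proof}
A positive gap is incurred only when some ticket is valid. By
Lemma~\ref{lem:ticket}, the expected gap at time $t+d$ on the event that ticket $t$
is valid is $\E^u_\nu[G_d q_d \mid h_t]$, given $h_t$. Now
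\[
G_d q_d \le \frac{2}{1-\gamma}\, b(c_t,d)\, z_d,
\qquad z_d := \one\{0 < S_d \le 1\}\,\frac{S_d - S_{d-1}}{S_d^p} \le 1 .
\]
Summing over tickets proves \eqref{eq:cost1}. If $p = 1$, then
$\sum_d b(c_t,d) \le 2c_t$. If $p < 1$, then $b(c_t,d) \le c_t$ and
$\sum_d z_d \le \int_0^1 z^{-p}\,dz$. In either case $\sum_d G_d q_d \lesssim c_t$.
Hence $\sum_{t \le n} \E^\pi_\nu G(h_t,a_t) \lesssim \sum_{t \le n} \E^\pi_\nu c_t$
for all $n$, which gives \eqref{eq:cost2}.
\end{proof}

The second consequence is that a large potential leads to prediction errors, of
which \eqref{eq:info} allows only a limited amount. Let
$\phi_\nu := |V^*_\nu - V^{\pi^*_\nu}_\xi|$ be the term of $\nu$ in $\EP$. It is at
least the term $(V^*_\nu - V^*_\xi)^+$ of $\nu$ in $\EP^+$.

\begin{lemma}[Coverage]\label{lem:cover}
Fix $c \in (0,1]$, an integer $D \ge 1$, and $v_0,\dots,v_{D-1} > 0$. Put
\[
\rho := \frac{\gamma^D}{1-\gamma} + \sum_{d<D} \gamma^d v_d,
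\qquad
\eta_d := A\,(A\gamma)^d \Big(\frac{1}{v_d} + \frac{v_d^{p-1}}{b(c,d)}\Big).
\]
Then for every budget and every $\nu \in \M$,
\[
\sum_{t \ge 1} \E^\pi_\nu\big[(\phi_\nu(h_t) - 3\rho)^+\,\one\{c_t \ge c\}\big]
\le 3 K(\nu) \sum_{d<D} \eta_d .
\]
\end{lemma}
\begin{proof}
Fix $h_t$ with $c_t \ge c$, and let $I_d := \E^\pi_\nu[\delta_d^2 \mid h_t]$. We
claim that along every continuation, for $d < D$,
\begin{equation}\label{eq:point}
\delta_d \le v_d + S_d + q_d \delta_d^2 \Big(\frac{1}{v_d} + \frac{v_d^{p-1}}{b(c,d)}\Big).
\end{equation}
This is clear if $S_d > 1$. Otherwise use $\delta_d \le y + \delta_d^2/y$ with
$y := v_d + S_d$, together with
\[
\frac{1}{q_d\, y} \le \frac{\max\{1, S_d^p/b(c,d)\}}{v_d + S_d}
\le \frac{1}{v_d} + \frac{v_d^{p-1}}{b(c,d)} .
\]
Let $\sigma$ be any policy. A continuation with $d+1$ actions is at most $A^{d+1}$
times as likely under $\sigma$ as under $u$. So by Lemma~\ref{lem:ticket},
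\[
\E^\sigma_\nu[q_d \delta_d^2 \mid h_t]
\le A^{d+1} \E^u_\nu[q_d \delta_d^2 \mid h_t] \le A^{d+1} I_d .
\]
We multiply \eqref{eq:point} by $\gamma^d$ and sum, using $\delta_d \le 1$ for
$d \ge D$ and $\sum_d \gamma^d S_d = \frac12 \sum_d \gamma^d G_d$. This gives
\begin{equation}\label{eq:offset}
\cD^\sigma_\nu(h_t) \le \tfrac12 \cG^\sigma_\nu(h_t) + Q,
\qquad Q := \rho + \sum_{d<D} \eta_d I_d .
\end{equation}
First take $\sigma = \pi^*_\xi$, for which $\cG^\sigma_\nu = 0$.
Lemma~\ref{lem:sim} shows that $V^*_\nu \ge V^\sigma_\nu \ge V^*_\xi - Q$. Next take
$\sigma = \pi^*_\nu$. By \eqref{eq:offset} and Lemma~\ref{lem:sim},
\[
\tfrac12 \cG^\sigma_\nu - Q \le \cG^\sigma_\nu - \cD^\sigma_\nu
\le V^*_\xi - V^*_\nu \le Q .
\]
Thus $\cG^\sigma_\nu \le 4Q$, and so $\phi_\nu \le \cD^\sigma_\nu \le 3Q$. We have shown
that $(\phi_\nu(h_t) - 3\rho)^+ \le 3\sum_{d<D} \eta_d I_d$ whenever $c_t \ge c$.
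Take expectations, sum over $t$, and apply \eqref{eq:info} for each $d$.
\end{proof}

\begin{corollary}\label{cor:key}
Let $A\gamma \ne 1$. There is $C = C(A,\gamma) \ge 1$ such that for every budget,
every $\nu \in \M$, and every $\eps \in (0,1]$,
\[
\sum_{t \ge 1} \E^\pi_\nu\big[(\phi_\nu(h_t) - C\eps)^+\,\one\{c_t \ge \eps\}\big]
\lesssim K(\nu)\,\eps^{1-1/\beta}.
\]
For $A\gamma = 1$ the same holds with an additional factor $\log^3(e/\eps)$.
\end{corollary}
\begin{proof}
Let $D$ be the least positive integer with $\gamma^D \le \eps$, so that
$\eps \le \gamma^{D-1}$. Apply Lemma~\ref{lem:cover} with $c := \eps$ and
$v_d := \eps + \gamma^{2(D-d)}$. Then $\rho \lesssim \eps$. Since
$v_d^p \ge \eps \ge b(\eps,d)$, we have
$\eta_d \lesssim (A\gamma)^d v_d^{p-1}/b(\eps,d)$.

If $A\gamma \le 1$, then $\beta = 1/2$ and
$\sum_d \eta_d \lesssim \eps^{-1}\sum_{d<D} (d+1)^2 (A\gamma)^d$. The last sum is
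bounded if $A\gamma < 1$, and it is at most $D^3$ if $A\gamma = 1$.

If $A\gamma > 1$, then $b(\eps,d) \ge \min\{\eps, D^{-2}\} \gtrsim \eps$ for $d < D$.
Substituting $j = D-d$ and using $v_d \ge \gamma^{2j}$,
\[
\sum_{d<D} \eta_d \lesssim \frac{(A\gamma)^D}{\eps} \sum_{j \ge 1} (A\gamma^{3-2p})^{-j}
\lesssim A^D \lesssim \eps^{-1/\kappa} = \eps^{1-1/\beta}. \qedhere
\]
\end{proof}

\subsection{Rates}

\begin{theorem}[The Potential Is a Sufficient Budget]\label{thm:self}
Let $\Phi$ be either $\EP$ or $\EP^+$, and run Algorithm~\ref{alg} with
$c_t := \Phi(h_t)$.
\begin{enumerate}[(i)]
\item For every countable class and prior, $\Phi(h_t) \to 0$ almost surely in every
$\mu \in \M$, and $\pi$ is asymptotically optimal in mean.
\item If $A\gamma \ne 1$ and $H < \infty$, then for all $\eps > 0$ and $T \ge 1$,
\[
\E^\pi_\xi\, \#\{t : \Phi(h_t) \ge \eps\} \lesssim H \eps^{-1/\beta},
\qquad
L_T + \frac1T\sum_{t \le T} \E^\pi_\xi \Phi(h_t) \lesssim \Big(\frac HT\Big)^{\beta}.
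\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Phi = \sum_\nu w(\nu \mid h) f_\nu$ with $0 \le f_\nu \le \phi_\nu$.

(i) By Corollary~\ref{cor:key}, $\nu^\pi$-almost surely
$(f_\nu(h_t) - C\eps)^+ \one\{c_t \ge \eps\} \to 0$ for all rational $\eps \in (0,1]$.
At times when $c_t < \eps$ we have $f_\nu(h_t) < \eps/w(\nu \mid h_t)$. So
\eqref{eq:post} gives $f_\nu(h_t) \to 0$ almost surely, and Lemma~\ref{lem:avg} gives
$\Phi(h_t) \to 0$ almost surely. In particular $\E^\pi_\xi c_t \to 0$. Then
$\E^\pi_\xi G(h_t,a_t) \to 0$ by \eqref{eq:cost1} and dominated convergence. By
Lemma~\ref{lem:sim}, $\pi$ is asymptotically greedy in mean. Since
$\EP^+ \le \Phi$, Theorem~\ref{thm:criterion} applies.

(ii) If $\Phi(h_t) \ge 2C\eps$, then $c_t \ge \eps$ and
$\sum_\nu w(\nu \mid h_t)(f_\nu(h_t) - C\eps)^+ \ge C\eps$. Averaging
Corollary~\ref{cor:key} over the prior therefore gives
\[
C\eps\; \E^\pi_\xi\,\#\{t : \Phi(h_t) \ge 2C\eps\} \lesssim H\eps^{1-1/\beta}.
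\]
Rescaling $\eps$ proves the first bound, as $\Phi \le 1$. Since $1/\beta \ge 2$, it
follows that
\[
\sum_{t \le T} \E^\pi_\xi \Phi(h_t)
\lesssim \int_0^\infty \min\{T, H\eps^{-1/\beta}\}\,d\eps
\lesssim H^\beta T^{1-\beta}.
\]
By \eqref{eq:cost2},
$T R_T \lesssim \sum_d \gamma^d H^\beta (T+d)^{1-\beta} \lesssim H^\beta T^{1-\beta}$.
Finally, $L_T \le P_T + R_T$.
\end{proof}

A scheduled budget yields the same rate in each environment separately, even if the
prior has infinite entropy.

\begin{theorem}[Rate in Every Environment]\label{thm:each}
Let $A\gamma \ne 1$ and $K > 0$, and run Algorithm~\ref{alg} with
$c_t := \min\{1,(K/t)^\beta\}$. Then for all $\mu \in \M$ and $T \ge 1$,
\[
L_T(\mu) \lesssim \Big(1 + \frac{K(\mu)}{K}\Big)\Big(\frac KT\Big)^\beta .
\]
\end{theorem}
\begin{proof}
We may assume that $T \ge K$. Let $\eps := (K/T)^\beta$ and
$m := T\eps\,(1 + K(\mu)/K)$. By Lemma~\ref{lem:sim},
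$\Delta^\pi_\mu \le \phi_\mu + \cG^\pi_\mu + \cD^\pi_\mu$. We sum the expectation of each
term over $t \le T$. Since $c_t \ge \eps$ for these $t$, Corollary~\ref{cor:key}
bounds the first sum by a multiple of $T\eps + K(\mu)\eps^{1-1/\beta} = m$. The second
is $\lesssim K^\beta T^{1-\beta} \le m$ by \eqref{eq:cost2}. The third is
$\lesssim \sqrt{TK(\mu)} \le m$ by \eqref{eq:D} and $\beta \le 1/2$.
\end{proof}

For instance, on the class of all computable environments with a prior based on
description length, the choice $K = 1$ gives a loss of order $T^{-\beta}$ times the
description length of $\mu$.

\section{Exploration Potential in Combination Locks}\label{sec:lower}

We now show that these rates cannot be improved. The construction has two
ingredients beyond the lock from the introduction. Passwords are reassigned so that
the posterior is always spread evenly over them, in the spirit of adversaries for
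classification with bandit feedback \citep{Long20}. Also, a small toll prevents the
agent from idling inside the lock at no cost.

\begin{lemma}[Locks]\label{lem:lock}
Let $d \ge 5$, $\alpha \in (0,1/4]$, and $N \ge A^{3d}$, and write $x := (\log N)/T$.
There is a class of at most $N$ environments with binary rewards and no
observations, together with a prior, in which every policy satisfies at least one
of the following.
\begin{enumerate}[(a)]
\item $L_T \gtrsim \alpha\gamma^d$ and $P_T \gtrsim \alpha\gamma^d/d$.
\item $A^d x \le 1024\,\alpha^2$ and $L_T \ge (1-\gamma) A^d x/(2048\,\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} We define environments $\nu_1,\dots,\nu_N$ with the uniform
prior. (Merging any duplicates changes neither $L_T$ nor $P_T$.) Let
$\tau := (1-\gamma)\gamma^d\alpha/2$. Rewards are Bernoulli, and time is divided into
consecutive \emph{trials}. In a trial the agent spells a word, one action per
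letter. The letter $0$ has mean reward $1/2$, and every other letter has mean
$1/2 - \tau$. The trial ends as soon as fewer than a quarter of its letters are
nonzero. If $d$ letters are spelled without this happening, we call the word
\emph{admissible}, and the trial has one final step. In that step action $0$ has mean
$1/2$, and any other action is a \emph{test}. A test has mean $1/2 + \alpha$ in
$\nu_i$ if the word is the current password of $\nu_i$, and mean $1/2 - \alpha$
otherwise.

The number $B$ of admissible words is at least $A^d/4 \ge 8$. Indeed, for a uniformly
random word let $W_k$ be four times the number of nonzero letters among the first $k$,
minus $k$. With probability at least $1/2$ we have $W_1 = 3$. The process
$(2/3)^{W_k}$ is a supermartingale, since $\frac12(2/3)^3 + \frac12(3/2) < 1$. So from
$3$ the walk reaches $-1$ with probability at most $(2/3)^4 < 1/2$.

Passwords are assigned at the start of each trial as a function of the history $h$.
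Environments with $w(\nu_i \mid h) > 1/B$ get no password. The others are taken in
order, and each gets an admissible word that so far carries the least posterior
mass. Every word then carries mass at most $2/B$. This recursion is well defined,
because the posterior depends only on earlier trials.

\emph{Values.} The posterior changes only at tests. A test uses the password with
posterior probability at most $2/B \le 1/4$, so its mean under $\xi$ is at most
$1/2 - \alpha/2$. Action $0$ always has mean $1/2$. Hence $V^*_\xi = 1/2$ and
$V^*_{\nu_i} \ge 1/2$ at every history. If $\nu_i$ has a password at the start of a
trial, then spelling it, testing, and playing $0$ afterwards shows that
\[
V^*_{\nu_i} - \tfrac12 \ge (1-\gamma)\gamma^d\alpha - \tau = \tau .
\]
Draw $\mu$ from the prior. Let $X$, $Y$, and $Z$ count the trials started, the nonzero
letters, and the tests in the first $T$ steps. By \eqref{eq:split} and
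Lemma~\ref{lem:sim},
\begin{equation}\label{eq:acc}
\begin{gathered}
L_T = P_T + R_T, \qquad
T P_T = \sum_{t \le T} \E\big[V^*_\mu(h_t) - \tfrac12\big], \\
T R_T \ge (1-\gamma)\big(\tau\,\E Y + \tfrac\alpha2\,\E Z\big).
\end{gathered}
\end{equation}
A trial, possibly unfinished, with $k$ letters of which $n$ are nonzero satisfies
$k - 1 \le 4n$. Its length is therefore at most $4n+2$, and also at most $d+1$. Thus
\begin{equation}\label{eq:count}
T \le 2X + 4Y, \qquad T \le (d+1)X .
\end{equation}

\emph{Information.} Let $M_t := \log(N w(\mu \mid h_t))$, so $M_1 = 0$. With respect to
$(\mu,h_t)$ this is a submartingale, because the conditional mean of each increment is
an average of relative entropies. Only tests change $M_t$. Let $\lambda_\pm$ be the
Bernoulli distributions with means $1/2 \pm \alpha$. Consider a test whose word has
posterior mass $q \le 2/B$, and put $\lambda := q\lambda_+ + (1-q)\lambda_-$. Given the
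history and the action, the expected increment is
\[
q\,\KL(\lambda_+ \| \lambda) + (1-q)\,\KL(\lambda_- \| \lambda)
\le q\,\KL(\lambda_+ \| \lambda_-)
= 2q\alpha \log\frac{1+2\alpha}{1-2\alpha} \le 16 q \alpha^2 .
\]
Therefore $J := \E M_{T+1} \le 128\,\alpha^2 A^{-d}\, \E Z$.

Suppose that $J > (\log N)/8$. Then $\E Z \ge A^d (\log N)/(1024\,\alpha^2)$. Together with
$Z \le T$ and \eqref{eq:acc}, this gives (b).

Suppose instead that $J \le (\log N)/8$. The negative part of $M_{T+1}$ has mean at most
$\E e^{-M_{T+1}} = 1$. Also $\log N \ge 8$ and $\log(N/B) \ge \frac23\log N$. By Doob's
inequality, the probability that $w(\mu \mid h_t) > 1/B$ for some $t \le T$ is at most
\[
\frac{J+1}{\log(N/B)} \le \frac38 .
\]
On the complementary event $\mathcal E$, the true environment has a password in every
trial counted by $X$. So $T P_T \ge \tau\,\E[X \one_{\mathcal E}]$. By \eqref{eq:acc} and
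\eqref{eq:count},
\[
P_T \ge \frac{\tau}{2(d+1)},
\qquad
L_T \ge \frac{(1-\gamma)\tau}{T}\,\E[(X+Y)\one_{\mathcal E}] \ge \frac{(1-\gamma)\tau}{8},
\]
which is (a).
\end{proof}

In the next two theorems $C_0$ is a sufficiently large constant that depends on $A$ and
$\gamma$. We assume that $C_0 T^3 \le N \le e^T$ and write $x := (\log N)/T \in [1/T, 1]$.
Each depth used in the proofs satisfies $A^d \lesssim T$, so Lemma~\ref{lem:lock} applies.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
There are a class of at most $N$ environments and a prior such that every policy has
$L_T \gtrsim x^\beta$. Consequently, if $A\gamma \ne 1$,
\[
\sup_{|\M| \le N}\ \inf_\pi\ \max_{\mu \in \M}\ L_T(\mu)
\asymp \Big(\frac{\log N}{T}\Big)^{\beta}.
\]
\end{theorem}
\begin{proof}
With $d := 5$ and $\alpha := \sqrt x/8$ we have $1024\,\alpha^2 = 16x < A^d x$. This excludes
(b), so in this class every policy has
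\begin{equation}\label{eq:sqrt}
L_T \gtrsim \sqrt x \quad\text{and}\quad P_T \gtrsim \sqrt x .
\end{equation}
Alternatively, let $\alpha := 1/4$ and let $d \ge 5$ be least with $A^d x \ge \gamma^d$. Both
(a) and (b) then give $L_T \gtrsim \gamma^d$. By minimality
$(\gamma/A)^d \gtrsim x$, that is, $\gamma^d \gtrsim x^{\kappa/(1+\kappa)}$. The larger of the
two lower bounds is $x^\beta$. The upper bound is Theorem~\ref{thm:each} with the uniform
prior and $K := \log N$.
\end{proof}

Since $H \le \log N$, the loss bound of Theorem~\ref{thm:self} is also tight.

\begin{remark}[A Single Class]
For each large $j$, take the class of Theorem~\ref{thm:minimax} for $T = 2^j$ and
$N = \lceil C_0 8^j \rceil$. Give it total weight proportional to $j^{-3}$, and let an initial
observation announce $j$. The union has a prior of finite entropy. Using the largest $j$
with $2^j < T$ shows that every policy has $L_T \gtrsim T^{-\beta}/\log^3 T$ for all large
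$T$. So the exponent cannot be improved for a fixed class either.
\end{remark}

Finally, we ask how small the potential can be made when a larger loss is acceptable.

\begin{theorem}[Potential Versus Loss]\label{thm:tradeoff}
Let $A\gamma > 1$ and $c \in [x^\beta, 1]$, and put $y := \sqrt x + (x/c)^\kappa$.
\begin{enumerate}[(i)]
\item For every class and prior with $H \le \log N$, Algorithm~\ref{alg} with the constant
budget $c$ satisfies
\[
L_T \lesssim c
\quad\text{and}\quad
P_T \le \frac1T \sum_{t \le T} \E^\pi_\xi \EP(h_t) \lesssim y \log^2(e/x).
\]
\item There are such a class and prior in which every policy with $L_T \le c$ has
$P_T \gtrsim y/\log(e/x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Corollary~\ref{cor:key} gives $P_T \lesssim c + x c^{1-1/\beta} \le 2c$, and
\eqref{eq:cost2} gives $R_T \lesssim c$. Hence $L_T \lesssim c$. For the second bound we may
assume that $y < 1$. Let $D$ be the least positive integer with $\gamma^D \le y$, so
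$D \lesssim \log(e/x)$. Apply Lemma~\ref{lem:cover} with $v_d := \gamma^{D-d}$. Then
$\rho \lesssim Dy$. Using $b(c,d) \ge c/D^2$ and $A\gamma^{2-p} > 1$,
\begin{align*}
\sum_{d<D} \eta_d
&\lesssim \gamma^{-D} \sum_{d<D} (A\gamma^2)^d
   + \frac{D^2 (A\gamma)^D}{c} \sum_{j \ge 1} (A\gamma^{2-p})^{-j} \\
&\lesssim D^2 \Big(\gamma^{-D} + \frac{(A\gamma)^D}{c}\Big)
 \lesssim D^2\Big(\frac1y + \frac{y^{1-1/\kappa}}{c}\Big).
\end{align*}
Averaging over the prior bounds the average of $\EP$ by $3\rho + 3x\sum_d \eta_d$. This is
$\lesssim D^2 y$, because $x \le y^2$ and $x/c \le y^{1/\kappa}$.

(ii) If $\sqrt x$ is the larger term in $y$, use \eqref{eq:sqrt}. Otherwise let
$\alpha := 1/4$ and let $d \ge 5$ be least with $(1-\gamma)A^d x/512 > c$. Then $L_T \le c$
excludes (b). Since $A^d \lesssim c/x$, alternative (a) gives
$P_T \gtrsim \gamma^d/d \gtrsim (x/c)^\kappa/\log(e/x)$.
\end{proof}

\section{Discussion}

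Our results bear on three of the questions raised by \citet{Leike16}. First, the definition
should be one-sided if it is to be necessary in every class. Propositions~\ref{prop:suff}
and~\ref{prop:nec} use only OPVC and the boundedness of values, so they hold for any
summable discount function. Second, the rate to aim for is $(H/T)^\beta$, and an agent that
spends the potential on exploration attains it. Third, minimizing the potential can conflict
with acting well. When $A\gamma > 1$, taking $c = 1$ in Theorem~\ref{thm:tradeoff} drives the
potential down at the rate $x^{\min\{\kappa,1/2\}}$ up to logarithms, which has the planning
exponent of \citet{BM10}. By the same theorem, no agent can guarantee this rate together with
the optimal loss $x^\beta$.

The exponent $\beta$ is small when $\gamma$ is close to $1$. Theorem~\ref{thm:minimax} shows
that this is unavoidable for bounds that are logarithmic in the size of the class. For small
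classes and long lifetimes, the bounds of \citet{LHS13} and \citet{LH14} remain better. We have
not tracked how our constants depend on $A$ and $\gamma$, and Algorithm~\ref{alg} requires the
Bayes-optimal values, which are expensive to compute.

Several questions remain. Are logarithmic factors needed at $A\gamma = 1$, or in
Theorem~\ref{thm:tradeoff}? What is the minimax loss for classes with fewer than $T^3$
environments? Do the rates survive when the Bayesian mixture is replaced by a cheaper estimate?

\begin{thebibliography}{99}\small

\bibitem[Abe and Long(1999)]{AL99}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts.
In \emph{ICML}, 1999.

\bibitem[Blackwell and Dubins(1962)]{BD62}
D.~Blackwell and L.~Dubins. Merging of opinions with increasing information.
\emph{Annals of Mathematical Statistics}, 33, 1962.

\bibitem[Bubeck and Munos(2010)]{BM10}
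S.~Bubeck and R.~Munos. Open loop optimistic planning. In \emph{COLT}, 2010.

\bibitem[Cohen et~al.(2019)]{CCH19}
M.~K. Cohen, E.~Catt, and M.~Hutter. A strongly asymptotically optimal agent in general
environments. In \emph{IJCAI}, 2019.

\bibitem[Dearden et~al.(1999)]{DFA99}
R.~Dearden, N.~Friedman, and D.~Andre. Model based Bayesian exploration. In \emph{UAI}, 1999.

\bibitem[Foster and Rakhlin(2020)]{FR20}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with
regression oracles. In \emph{ICML}, 2020.

\bibitem[Foster et~al.(2021)]{FKQR21}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive
decision making. arXiv:2112.13487, 2021.

\bibitem[He et~al.(2021)]{HZG21}
J.~He, D.~Zhou, and Q.~Gu. Nearly minimax optimal reinforcement learning for discounted MDPs.
In \emph{NeurIPS}, 2021.

\bibitem[Hutter(2002)]{Hutter02}
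M.~Hutter. Self-optimizing and Pareto-optimal policies in general environments based on
Bayes-mixtures. In \emph{COLT}, 2002.

\bibitem[Kearns et~al.(1999)]{KMN99}
M.~Kearns, Y.~Mansour, and A.~Y. Ng. Approximate planning in large POMDPs via reusable
trajectories. In \emph{NIPS}, 1999.

\bibitem[Kearns and Singh(2002)]{KS02}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49, 2002.

\bibitem[Kim and Lee(2026)]{KL26}
Y.~Kim and J.~Lee. A model-free universal AI. arXiv:2602.23242, 2026.

\bibitem[Lattimore and Hutter(2014)]{LH14}
T.~Lattimore and M.~Hutter. Bayesian reinforcement learning with exploration.
In \emph{ALT}, 2014.

\bibitem[Lattimore et~al.(2013)]{LHS13}
T.~Lattimore, M.~Hutter, and P.~Sunehag. The sample-complexity of general reinforcement
learning. In \emph{ICML}, 2013.

\bibitem[Leike(2016)]{Leike16}
J.~Leike. Exploration potential. arXiv:1609.04994, 2016.

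\bibitem[Leike et~al.(2016)]{LLOH16}
J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter. Thompson sampling is asymptotically optimal
in general environments. In \emph{UAI}, 2016.

\bibitem[Liu and Su(2020)]{LS20}
S.~Liu and H.~Su. Regret bounds for discounted MDPs. arXiv:2002.05138, 2020.

\bibitem[Long(2020)]{Long20}
P.~M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass
learning. \emph{Theoretical Computer Science}, 808, 2020.

\end{thebibliography}

\end{document}
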